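# A trichotomy for oriented languages of direction constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isli's Spatial Constraint Satisfaction Problems (SCSPs) restrict the direction between two points of the plane to a union of angular sectors. He showed that path consistency terminates on them, and that search combined with linear programming decides them. We determine the complexity of every fixed finite SCSP language that has algebraic slopes and is *oriented*. A single basic relation other than equality suffices for orientation. Every such language is decided by path consistency, or is P-complete, or is NP-complete, and the criterion is effective. In the last two cases, some inconsistent networks on $n$ variables survive $\Omega(n)$-consistency. In Frank's cone-shaped calculus, a language containing North and East is P-complete if all its relations have convex closures, and NP-complete otherwise. The main tool is a rigidity theorem: unless an oriented language degenerates to a projection-based one, the maps preserving it are affine up to infinitesimals.

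**Keywords:** Constraint Satisfaction, Spatial Reasoning, Cardinal Directions, Path Consistency, Computational Complexity

## 1 Introduction

*When can reasoning about directions stay qualitative, and when must it compute with coordinates?*

A system holding knowledge about directions can propagate symbols through a composition table, solve linear inequalities, or search through disjunctions. These methods differ greatly in cost, so one would like to know which of them a given vocabulary requires.

Isli [12] combines all three in a language subsuming Frank's cone-shaped and projection-based calculi [8]. He proves that path consistency terminates within $O(Hn^3)$ operations on a network with $n$ variables and $H$ boundary angles. He obtains decidability by backtracking, with linear programming at the leaves, and leaves open whether path consistency is complete for networks of basic relations.

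For the projection-based calculus, Ligozat [19] showed that the preconvex relations form the maximal tractable class containing all atoms. Bodirsky et al. [4] extended the classification to all first-order expansions of the atoms. Renz and Mitra [21] studied the Star calculi, which have arbitrarily many boundary lines. They identified tractable subsets, and showed that exact boundary rays can emulate coordinates and defeat path consistency. Convex Star relations are tractable by linear programming (see [7]). For semilinear constraints, the classifications of Bodirsky, Jonsson and von Oertzen [5] and of Jonsson and Thapper [15] assume that the language contains addition, which open sectors cannot define.

We allow any finite number of boundary lines with algebraic slopes. We require neither addition, nor exact rays, nor the atoms of a calculus. Our one structural assumption is that the language is *oriented*: it defines a nonempty relation whose convex hull is not a linear subspace. Call a relation *preconvex* if its closure is convex. Theorem 2 gives three cases.

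1. The relations can be enlarged to preconvex projection-based relations, for some pair of axes, without changing which networks are consistent. Then path consistency is complete.
2. This is impossible, but all relations are preconvex. Then consistency is P-complete.
3. Neither holds. Then consistency is NP-complete.

In cases 2 and 3, even $k$-consistency with $k$ a suitable constant fraction of $n$ is incomplete. This answers Isli's question for each finite set of basic relations with algebraic slopes. The algorithms involved are known. Our contribution is the classification and its lower bounds.

## 2 Constraint satisfaction problems

### 2.1 Relations and languages

A *relation* is a set $R\subseteq\mathbb R^2$ that is a finite union of open sectors and open rays with apex $0$, and possibly $\{0\}$. The constraint $R(x,y)$ means $x-y\in R$. Thus converse is $-R$ and composition is $R+S$. The *basic* relations are equality, rays, and sectors of angle less than $\pi$, with or without their boundaries. A *cone* is a convex relation with nonempty interior whose closure contains no line.

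A *language* $\Gamma$ is a finite set of nonempty relations. We may assume it closed under converse. A *network* is a finite conjunction of constraints, and $\mathrm{CSP}(\Gamma)$ asks whether a network over $\Gamma$ has a solution. Algebraicity of the boundary slopes will matter only for algorithms, so elsewhere we change linear coordinates freely.

Fix $m\ge2$ lines through $0$ containing all boundary rays of $\Gamma$. They divide the plane into *cells*: the origin, $2m$ open rays and $2m$ open sectors. Let $M(d)$ be the intersection of the members of $\Gamma$ containing $d$, or the plane if there are none. It is a union of cells and depends only on the cell of $d$. Moreover $M(-d)=-M(d)$, and $z\in M(d)$ implies $M(z)\subseteq M(d)$.

A relation is *definable* if it is the set of values of $x-y$ over all solutions of some network. Definable relations are closed under intersection, converse and composition. They are also closed under convex hull, since $\operatorname{conv}R=R+R+R$.

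**Definition 1.** A language is *oriented* if some nonempty definable relation has a convex hull that is not a linear subspace. It is *preconvex* if the closure $\overline R$ of each member is convex. It is *two-line* if its members are unions of the nine cells of one pair of lines, and *one-line* if they are unions of the five cells of one line.

The five cells are two open half-planes, two open rays and the origin. One-line languages are two-line and preconvex. Up to coordinates, two-line languages are the sublanguages of the projection-based calculus.

For a union of cells $R$ we have:

**(★)** $R$ is preconvex if and only if, for all $a,b\in R$, only finitely many $t\in[0,1]$ satisfy $(1-t)a+tb\notin R$. There are then at most $m$ such $t$.

Indeed, $\overline R\setminus R$ lies in the $m$ lines, and a segment $[a,b]$ inside one of those lines can leave $R$ only at the origin. The other implication follows by taking limits.

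### 2.2 Local consistency, relaxation

A network *survives $k$-consistency* if there is a nonempty family of partial solutions, each on at most $k$ variables, with two properties. The family is closed under restriction, and each member on fewer than $k$ variables extends within the family to any further variable [17].

Enforcing strong $k$-consistency never removes a member of this family, even if arbitrary constraints on $k-1$ points may be recorded. In particular, path consistency does not refute a network that survives 3-consistency.

A *faithful relaxation* of $\Gamma$ replaces each $R\in\Gamma$ by a relation $R'\supseteq R$ in such a way that no inconsistent network becomes consistent.

We use Ligozat's theorem [19]: *path consistency refutes every inconsistent network over a preconvex two-line language.* Propagation is monotone in the labels. Hence it also decides every language that has a preconvex two-line faithful relaxation.

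### 2.3 Homomorphisms

Let ${}^*\mathbb R$ be an elementary extension of the ordered field $\mathbb R$ in which every finitely satisfiable set of at most continuum many first-order conditions is satisfiable. Relations extend to ${}^*\mathbb R^2$ by their defining inequalities. A vector is *finite* if its norm is bounded by an integer, and it then has a standard part $\operatorname{st}$.

A map $\varphi$ from $P\subseteq(\mathbb R^2)^n$ to ${}^*\mathbb R^2$ is a *homomorphism* if $\varphi(x)-\varphi(y)\in R$ whenever $R\in\Gamma$ and $x^i-y^i\in R$ for all $i$. It is a *polymorphism* if $P=(\mathbb R^2)^n$, and an *endomorphism* if also $n=1$. Polymorphisms preserve definable relations. Endomorphisms can be composed on either side with *homotheties* $x\mapsto tx+c$, where $t>0$.

For finite $P$, the real-valued homomorphisms on $P$ are the solutions of a network, which each of the $n$ projections solves. This is the indicator construction of [13]. The choice of ${}^*\mathbb R$ gives two principles.

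* **Transfer.** A homomorphism on a finite set can be replaced by a real one, retaining any given first-order condition with real parameters.
* **Compactness.** Suppose every $n$-ary polymorphism satisfies one of countably many first-order conditions, each about finitely many of its values. Then, for some finite $P$, every homomorphism on $P$ satisfies one of a finite subset of these conditions.

In particular, suppose $Z$ is semialgebraic and every endomorphism satisfies $h(d)-h(0)\in Z$. Then some definable $T$ satisfies $d\in T\subseteq Z$.

## 3 Classifying oriented SCSP languages

Each numbered statement of this section comes at the end of the argument that proves it.

### 3.1 The collapse of a language

Let $L(\varepsilon)=L_0+\varepsilon L_1+\varepsilon^2L_2$ be a real $2\times2$ matrix polynomial, where $L_0$ has rank one or $L=0$. Put
$$R_L=\{d: L(\varepsilon)d\in R\text{ for all small }\varepsilon>0\},\qquad \Gamma_L=\{R_L:R\in\Gamma\}.$$
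Call $L$ a *collapse* of $\Gamma$ if $R\subseteq R_L$ for all $R\in\Gamma$. Equivalently, each $d$ satisfies $L(\varepsilon)d\in M(d)$ for small $\varepsilon$. In that case $\Gamma_L$ is a faithful relaxation, because $L(\varepsilon)$ turns any solution of a relaxed network into a solution of the original one when $\varepsilon$ is small.

Suppose $L\neq0$ and write $L_0d=\ell(d)v$. Let the linear form $\lambda$ define one of the $m$ lines. Unless $\lambda L=0$, consider the kernel of the first nonzero form among $\lambda L_0,\lambda L_1,\lambda L_2$. The eventual sign of $\lambda L(\varepsilon)d$ is constant on each of the five cells of this kernel. The kernel is $\ker\ell$ unless $\lambda(v)=0$, which holds for at most one of the $m$ lines. Hence $\Gamma_L$ is two-line.

Call the collapse *total* if $\Gamma_L$ is one-line. This holds when $v$ lies in a sector cell, and when all $L(\varepsilon)$ map into one fixed line.

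Finally, the bound of $m$ exceptions in (★) passes from $R$ to $R_L$: any $m+1$ exceptions for $R_L$ would be simultaneous exceptions for $R$ at a small $\varepsilon$.

**Lemma 1.** *For a collapse $L$, the language $\Gamma_L$ is a two-line faithful relaxation of $\Gamma$. It is preconvex if $\Gamma$ is.*

We need three ways to obtain a total collapse. Suppose that $v\ne0$ belongs to $M(d)$ whenever $d_2>0$. If $v$ lies in a sector cell, take $L(\varepsilon)x=x_2v+\varepsilon x$. If $M((1,0))$ contains some $u\in\mathbb Rv$, take $L(\varepsilon)x=x_2v+\varepsilon x_1u$.

For the third, suppose that every finite set has a homomorphism into the line $\mathbb Rv$. Then there is an endomorphism $x\mapsto f(x)v$. The set
$$K=\{d: f(x+td)\ge f(x)\text{ for all }x\text{ and all }t>0\}$$
contains $0$ and is closed under addition and positive scaling. There are linear forms $\gamma_0,\gamma_1$ such that the eventual sign of $\gamma_0+\varepsilon\gamma_1$ is zero exactly on $K\cap-K$, and positive on the rest of $K$. If $K$ is the plane, take both zero. Otherwise take $\gamma_0\neq0$ nonnegative on $K$, and choose $\gamma_1$ to give the required signs on $\ker\gamma_0$.

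A positive sign at $d$ implies $d\notin-K$, so $v\in M(d)$. A zero sign implies $0\in M(d)$. Thus $L(\varepsilon)x=(\gamma_0x+\varepsilon\gamma_1x)v$ is a collapse.

**Lemma 2.** *$\Gamma$ has a total collapse in each of the following situations.*

* *(a) Some sector cell lies in $M(d)$ for all $d$ in an open half-plane bounded by a line through $0$.*
* *(b) Some $v\ne0$ lies in $M(d)$ for all $d$ in such a half-plane, and $M(w)$ meets $\mathbb Rv$ for some $w\ne0$ on its boundary.*
* *(c) Every finite set has a homomorphism into one fixed line.*

An open set contains a homothetic copy of every finite set. So (c) applies whenever an endomorphism maps a nonempty open set into a line parallel to a real line.

### 3.2 Deriving a collapse from an endomorphism

The *star* of a ray cell is the union of that ray and its two adjacent sectors. The stars are open and cover $\mathbb R^2\setminus\{0\}$.

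Let $C$ be an open cone. Let an open convex set $U$ be partitioned into nonempty sets $A$ and $B$, with $(B+C)\cap U\subseteq B$. An endomorphism $h$ *splits* this partition if, for every $b\in B$, all the vectors $h(b)-h(a)$ with $a\in A$ lie in one star, which may depend on $b$. We derive a collapse from such an $h$.

**Straightening the boundary.** In coordinates where $C=\{x_2>|x_1|\}$, the set $B+C$ is the region strictly above the graph of a 1-Lipschitz function. The graph meets $U$. Points of $U$ above it belong to $B$, and points below it belong to $A$.

Choose a point of the graph in $U$ where the function is differentiable. Make it the origin, with horizontal tangent. Any finite set off the horizontal axis can now be shrunk so that its upper points lie in $B$ and its lower points in $A$.

**A finite configuration.** Put $d_s=(s,1)$. Choose a finite $S\subset\mathbb R$ containing every $s$ for which $d_s$ lies on one of the $m$ lines, and two values from each remaining open interval. Let $\delta\le1$ be the least gap of $S$ divided by its diameter.

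By Gallai's theorem [10], there is a finite $W\subset\mathbb R$ such that every colouring of $W$ with $2m$ colours has a monochromatic set $p+jS\subseteq W$, with $j$ a positive integer. Consider the points $(w,\delta/2)$, $w\in W$. For each copy $p+jS\subseteq W$, write $b_s=(p+js,\delta/2)$. The following points exist below the axis.

* (i) A point $a$ with $b_s-a=jd_s$ for all $s\in S$.
* (ii) For any points $b$ to the left of $b'$ in the copy, and any $s<s'$ in $S$, a point $a$ such that $b-a$ and $b'-a$ are positive multiples of $d_s$ and $d_{s'}$.

In (ii), the point lies at depth $(b'_1-b_1)/(s'-s)\ge\delta$ below $b$. Shrink all these finitely many points into $A$ and $B$, and colour the upper points by their stars. Keep a copy whose points all have the star of the same ray, spanned by $v$.

Let $\lambda\ne0$ be a linear form vanishing on $v$, and put $g=\lambda\circ h$. The sign of $\lambda$ distinguishes the three cells of the star. Let $\Sigma(s)$ be the set of signs whose cell lies in $M(d_s)$. By (i) and the choice of $S$, it is nonempty for every real $s$.

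**First case: all $g(b_s)$ are equal.** By (i), one cell of the star lies in every $M(d_s)$. If it is a sector, apply Lemma 2(a). If it is the ray, apply Lemma 2(b): for $s<s'$, the vector $h(b_{s'})-h(b_s)$ lies in $M((1,0))\cap\ker\lambda$.

**Second case: $g(b)\ne g(b')$ for some $b$ to the left of $b'$.** Choose the sign of $\lambda$ so that $g(b')>g(b)$. Then $M((1,0))$ contains a real vector $u$ with $\lambda(u)>0$.

Let $s<s'$ belong to $S$, and take $a$ from (ii). If $-\notin\Sigma(s)$, then $g(b')>g(b)\ge g(a)$, so $+\in\Sigma(s')$. By the choice of $S$, this implication holds for all real $s<s'$.

Put $\theta=\inf\{s:-\notin\Sigma(s)\}$. Then $-\in\Sigma(s)$ for $s<\theta$, and $+\in\Sigma(s)$ for $s>\theta$. If $\theta$ is infinite, apply Lemma 2(a). Otherwise choose $\sigma\in\Sigma(\theta)$, regarded as $-1$, $0$ or $1$, and set
$$L(\varepsilon)x=x_2v+\varepsilon(x_1-\theta x_2)u+\varepsilon^2\sigma x_2u.$$
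For small $\varepsilon$, this sends $d_s$ into $M(d_s)$. It sends $(1,0)$ to $\varepsilon u\in M((1,0))$. Hence it is a collapse.

**Lemma 3.** *If an endomorphism splits a partition as above, then $\Gamma$ has a collapse.*

### 3.3 Defining a cone

Let $\Gamma$ be oriented and have no total collapse. A definable convex relation that is not a subspace is either a ray, or has nonempty interior and lies in a closed half-plane. We first obtain the second kind from the first.

**Starting from a ray.** Let $V$ be a definable upward vertical ray, with or without $0$. We may assume $V\subseteq M((0,1))$. Endomorphisms map vertical lines into vertical lines.

Suppose one of them sends two different vertical lines into the same one. By homothety and transfer, each finite set meeting several vertical lines has a real homomorphic image meeting fewer. Repeating this gives the situation of Lemma 2(c), which is excluded. By compactness, every nonvertical vector therefore belongs to a definable relation that avoids the vertical axis.

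A *chain* is a finite sequence of nonvertical vectors $z^i$ with $z^{i+1}-z^i\in V$. An *image* of it is a chain $(y^i)$ with $y^i\in M(z^i)$. Images of images are images. Fix a chain of at least two vectors on the line $x_1=1$ that meets every cell crossed by this line, and call its images *full*.

A full chain meets at least two cells. If it lay in a sector, Lemma 2(a) would apply. If it lay in a ray, its vectors would coincide, so $0\in V$ and Lemma 2(b) would apply.

A vertical line meets each cell in an interval. Hence there is a chain $Z$ that is a concatenation of the largest possible number of full chains. After scaling, each image of $Z$ spans an interval of heights on $x_1=1$ or on $x_1=-1$. Any two such intervals on the same line intersect, since otherwise the two images could be concatenated. So the intervals on $x_1=1$ have a common point $\alpha$, and those on $x_1=-1$ have a common point $\beta$. Choose $\beta$ arbitrarily if there are none.

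If $\alpha+\beta\ge0$, the last vector of every image satisfies $x_2\ge\alpha x_1$. Otherwise the first vector of every image satisfies $x_2\le\alpha x_1$.

There is a network satisfied by $Z$ whose solutions are all images of $Z$. It uses the relations $M(z^i)$ and $V$, and a definable relation that contains $z^1$ and avoids the vertical axis. Projecting onto the last or first vector gives a definable relation in one of the two half-planes. Adding $V$ or $-V$, respectively, gives it nonempty interior. Now take its convex hull.

**Opening a half-plane.** Let $K$ be definable and convex, with closure $\{x_1\ge0\}$. It contains $X=\{x_1>0\}$. If an endomorphism gave $0$ and $(1,0)$ images with equal abscissae, it would send the strip $0<x_1<1$ into a vertical line. Lemma 2(c) excludes this. By compactness, some definable $T$ satisfies $(1,0)\in T\subseteq X$. Then $X=T+K$ is definable.

**From a half-plane to a cone.** Suppose $X$ is definable but no cone is. For $d\in X$, the convex hull of $M(d)\cap X$ is not a cone. So $M(d)\cap X$ is either a single ray, or contains all vectors of $X$ whose slope is sufficiently large in absolute value. At most one single ray occurs, since two would compose to a cone. Shear the coordinates to make that ray horizontal, if it exists. Then $\operatorname{diag}(\varepsilon,1)$ is a collapse.

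**Lemma 4.** *Let $\Gamma$ be oriented and have no total collapse.*

* *(a) It defines a convex relation that has nonempty interior and lies in a closed half-plane.*
* *(b) If the closure of a definable convex relation is a half-plane, then the open half-plane is definable.*
* *(c) If $\Gamma$ has no collapse at all, it defines a cone.*

### 3.4 Affine behaviour of polymorphisms

In dimension at least three, bijections preserving the order of a circular cone in both directions are affine, by the Alexandrov–Zeeman theorem [23]. For a single cone in the plane this is false. We show that collapses are the only obstruction to an approximate planar version.

Suppose that $\Gamma$ defines a cone $C$ and has no collapse. Take coordinates in which $\overline C$ is the positive quadrant, let $|\cdot|$ be the $\ell^1$ norm, and put $e=(1,1)$. Write $x\prec y$ for $y-x\in\operatorname{int}C$, and $x\preceq y$ for $y-x\in\overline C$. Endomorphisms send $\prec$ to $\preceq$, and distances add along $\preceq$-chains.

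**Step 1: there is only one scale.** Let $h$ be an endomorphism, let $p\prec q$, and put $r=|h(q)-h(p)|$. We claim that
$$A=\{x: |h(x)-h(p)|\le jr\text{ for some }j\in\mathbb N\}$$
is the whole plane.

Every point lies $\prec$-between two points of the line $pq$. So if the claim fails, some point of this line is outside $A$. Replacing $h$ by $x\mapsto-h(-x)$ if necessary, we may assume it lies beyond $q$.

Partition $U=p+\operatorname{int}C$ into $A\cap U$ and $B=U\setminus A$. Both parts are nonempty, and $B$ is upward closed. For $a\in A$ and $b\in B$, the ratio $|h(a)-h(p)|/|h(b)-h(p)|$ is infinitesimal. Thus $h$ splits the partition, contrary to Lemma 3.

Also $r>0$. Otherwise $h$ would be constant, and $L=0$ would be a collapse.

**Step 2: a compact family of continuous maps.** Let $\mathcal F$ consist of the nonconstant maps $\operatorname{st}\circ h$, where $h$ is an endomorphism with finite values. Equivalently, these are the nonconstant maps that can be approximated arbitrarily well on each finite set by real homomorphisms. By Step 1, for $F\in\mathcal F$ and $p\prec q$ we have $F(p)\preceq F(q)$ and $F(p)\ne F(q)$.

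Let $\mathcal F_0=\{F\in\mathcal F:F(0)=0,\ |F(e)|=1\}$. It is closed under pointwise limits. By Step 1 and compactness, it is pointwise bounded. So it is compact in the pointwise topology.

In particular, $|F(3e/2)-F(e)|$ has a positive minimum $c$ on $\mathcal F_0$. Composing with homotheties gives, for all $F\in\mathcal F$, all $x$ and all $t>0$,
$$c\,|F(x+te)-F(x-te)|\le|F(x+2te)-F(x+te)|.$$
The right side tends to $0$ with $t$, by monotone convergence. The box between $x-te$ and $x+te$ is a neighbourhood of $x$, so $F$ is continuous.

**Step 3: no $F\in\mathcal F$ maps a nonempty open set into a line.** Otherwise $F(x)=z+f(x)v$ on an open convex set, where $v\in\overline C\setminus\{0\}$ and $f$ increases strictly along $\prec$. Choose $p$ in this set and partition it by $f\le f(p)$ and $f>f(p)$. An endomorphism with standard part $F$ splits this partition, contrary to Lemma 3.

This has the following consequence.

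**(†)** Let $J$ be a closed cone. If $F\in\mathcal F$ sends every pair with difference in $\operatorname{int}J$ to a pair with difference in $J$, then the image differences lie in $\operatorname{int}J$.

Indeed, if $F(y)-F(x)$ were on the boundary of $J$, the open parallelogram $(x+\operatorname{int}J)\cap(y-\operatorname{int}J)$ would be mapped into a line.

Thus members of $\mathcal F$ preserve $\prec$, so their composites are nonconstant. By continuity, composing approximating homomorphisms approximates the composite. Hence $\mathcal F$ is closed under composition.

**Step 4: an invariant direction.** For a direction $d$ in $\operatorname{int}C$, let $O(d)$ be the set of directions of $F(x+td)-F(x)$, over all $F\in\mathcal F$, all $x$ and all $t>0$. It is a continuous image of $\mathcal F_0$, hence a compact set of directions in $\operatorname{int}C$. It contains $d$, and $d'\in O(d)$ implies $O(d')\subseteq O(d)$.

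Call an interval of directions *invariant* if it contains $O(d)$ for each of its members $d$. The interval spanned by $O(d)$ is invariant: a difference in it is a nonnegative combination of the two end directions, and the two steps can be mapped separately.

There is therefore a minimal nonempty compact invariant interval in $\operatorname{int}C$. If it had an interior direction $d$, then by (†) the interval spanned by $O(d)$ would be smaller. So it is a single direction.

For the next three steps, take coordinates in which this direction is $(1,0)$ and $\operatorname{int}C\subseteq\{x_1>0\}$. Every $F\in\mathcal F$ then has the form
$$F(x_1,x_2)=(f(x_1,x_2),\,g(x_2)).$$

**Step 5: $g$ is strictly monotone.** Suppose $g$ identifies two heights. Given a finite set, a homothety followed by $F$ merges any two of the horizontal lines that the set meets. Repeating this and normalising, we can send any finite set containing $0$ into the horizontal axis by a member of $\mathcal F_0$. Since $\mathcal F_0$ is compact, some member sends the whole plane there. This contradicts Step 3. So $g$ is injective and continuous, hence strictly monotone.

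**Step 6: the case of increasing $g$.** These maps form a subsemigroup $\mathcal F^+$, and $\mathcal F^+\cap\mathcal F_0$ is compact. For a slope $s>0$ in $\operatorname{int}C$, define $O^+(s)$ as in Step 4 using $\mathcal F^+$. It is a compact set of positive slopes.

Let $s'$ be its maximum. The cone of slopes $[0,s']$ is preserved by $\mathcal F^+$, so (†) rules out $s<s'$. Thus $\max O^+(s)=s$ for all such $s$.

Now let $\mu=\min O^+(s)$. Then $O^+(\mu)\subseteq O^+(s)$ and $\max O^+(\mu)=\mu$, so $O^+(\mu)=\{\mu\}$. Since $0<\mu\le s$ and $s$ can be arbitrarily small, $\mathcal F^+$ has at least three invariant directions.

In coordinates where these are $(1,0)$, $(0,1)$ and $(1,1)$, each $F\in\mathcal F^+$ has the form $(f_1(x_1),f_2(x_2))$, with
$$f_1(x_1+t)-f_1(x_1)=f_2(x_2+t)-f_2(x_2)\quad\text{for all }x_1,x_2,t.$$
By continuity and monotonicity, $F$ is a homothety.

**Step 7: the case of decreasing $g$.** For every translation $\tau$, the map $F\tau F$ belongs to $\mathcal F^+$. In particular $F^2$ is a homothety, so $F$ is bijective. For $\tau\neq\mathrm{id}$, the map $F\tau F^{-1}=(F\tau F)F^{-2}$ is a homothety without fixed points, that is, a translation. Hence $F-F(0)$ is additive, and so linear.

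The product of any two such linear parts is a positive scalar. They are therefore positive multiples of one involution $\rho$ of determinant $-1$. Put $G=\{I,\rho\}$ if this case occurs, and $G=\{I\}$ otherwise.

**Step 8: several arguments.** Let $\varphi$ be an $n$-ary polymorphism. By Step 1 applied to its diagonal, we can normalise it so that $\varphi(0,\dots,0)=0$ and $|\varphi(e,\dots,e)|=1$. Each tuple lies coordinatewise $\prec$-between two diagonal tuples. So $\varphi$ has finite values, and we put $\Phi=\operatorname{st}\circ\varphi$.

For $t\in(0,\infty)^n$, write $t\otimes x=(t_1x,\dots,t_nx)$. For any tuple $p$, the map $x\mapsto\varphi(p+t\otimes x)$ is an endomorphism. Hence
$$\Phi(p+t\otimes x)=\Phi(p)+A(p,t)x,\qquad A(p,t)\in\mathbb R_{\ge0}G.$$
Fix another tuple $q$ and $d\in\operatorname{int}C$, and put $D=t\otimes d$. For some $s_0$ and all $s$,
$$\Phi(p+(s-s_0)D)\preceq\Phi(q+sD)\preceq\Phi(p+(s+s_0)D).$$
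Dividing by $s\to\infty$ gives $A(p,t)d=A(q,t)d$. So $A(p,t)$ does not depend on $p$. The vectors $t\otimes x$ span $(\mathbb R^2)^n$, and therefore $\Phi$ is linear, say $\Phi(x)=\sum_iA_ix^i$.

The convex set $\{\sum_it_iA_i:t\in(0,\infty)^n\}$ lies in $\mathbb R_{\ge0}G$. As $I$ and $\rho$ are linearly independent, it lies in a single ray. Hence $A_i=c_iQ$ for one $Q\in G$ and numbers $c_i\ge0$, not all zero.

**Step 9: the role of preconvexity.** For $R\in\Gamma$ and $a^1,\dots,a^n\in\overline R$, we have $Q\sum_ic_ia^i\in\overline R$. Taking all $a^i$ equal gives $Q\overline R\subseteq\overline R$. Since $Q^2=I$, also $\sum_ic_ia^i\in\overline R$. If two of the $c_i$ are positive, then $\overline R$ is closed under addition and hence convex.

Conversely, suppose $\Gamma$ is preconvex and $G=\{I,\rho\}$. Let $h$ be a real homomorphism approximating $\rho$ on a finite set. By (★), $(1-t)\,\mathrm{id}+th$ is a homomorphism for all but finitely many $t\in[0,1]$. Hence the rank-one map $(I+\rho)/2$ lies in $\mathcal F$, contrary to Step 3.

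**Theorem 1 (rigidity).** *Let $\Gamma$ define a cone $C$ and have no collapse, and let $e\in\operatorname{int}C$. For every polymorphism $\varphi$, the number $r=|\varphi(e,\dots,e)-\varphi(0,\dots,0)|$ is positive, and*
$$\operatorname{st}\frac{\varphi(x^1,\dots,x^n)-\varphi(0,\dots,0)}{r}=Q\sum_{i=1}^nc_ix^i.$$
*Here $Q$ is the identity or a linear reflection, and the $c_i$ are nonnegative and not all zero. If $\Gamma$ is preconvex, then $Q=I$. If it is not, exactly one $c_i$ is positive.*

### 3.5 Translating Boolean constraints into SCSP constraints

We consider Boolean relations $B\subseteq\{0,1\}^l$ whose coordinates are nonconstant and pairwise distinct as functions on $B$.

A *coding* consists of a tuple of points $\bar o$, called the frame, two points $t_0,t_1$, and a real function $\operatorname{val}(\bar O,Z)$ of a frame and a point. A *gadget* for $B$ is a network with distinguished variables $\bar O,Z_1,\dots,Z_l$ such that each $\beta\in B$ gives a solution with $\bar O=\bar o$ and $Z_j=t_{\beta_j}$. The *value vector* of any solution is $(\operatorname{val}(\bar O,Z_j))_j$.

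The coding is *exact* if each $B$ has a gadget whose value vectors all lie in $B$. It is *approximate* if, for each $B$ and $\eta>0$, there is a gadget whose value vectors are all within $\eta$ of $\operatorname{conv}B$ in the maximum norm. Exact codings are approximate.

An exact coding makes $\mathrm{CSP}(\Gamma)$ NP-hard. Indeed, satisfiability of conjunctions of the ternary not-all-equal relation NAE is NP-hard [22], and each conjunct can be replaced by a gadget, with all gadgets sharing the frame.

**Languages without a collapse.** Under the hypotheses of Theorem 1, take the frame $(0,e)$, the points $t_0=0$ and $t_1=e$, and
$$\operatorname{val}(O,O',Z)=\frac{\langle Z-O,O'-O\rangle}{\langle O'-O,O'-O\rangle},$$
with value $0$ if $O=O'$.

List $B=\{\beta^1,\dots,\beta^n\}$. In $(\mathbb R^2)^n$ distinguish the points $O=(0,\dots,0)$, $O'=(e,\dots,e)$ and $Z_j=(\beta^1_je,\dots,\beta^n_je)$. Under any polymorphism, their value vector is infinitely close to $\sum_ic_i\beta^i/\sum_ic_i$. Compactness gives a finite network forcing it within $\eta$ of $\operatorname{conv}B$. The projections give the required solutions, so the coding is approximate.

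If $\Gamma$ is not preconvex, the same argument forces the value vector within $1/3$ of $B$ itself. Rounding $\operatorname{val}$ then gives an exact coding.

**Lemma 5.** *An oriented language without a collapse has an approximate coding. If it is not preconvex, it has an exact coding.*

**Two-line languages.** Let $\Delta$ be oriented, two-line, not preconvex, and without a total collapse. Take its lines as axes, and name the open quadrants and rays by compass points. Definable relations are unions of the nine cells, because coordinatewise increasing bijections preserve all constraints. By Lemma 4, $\Delta$ defines an open half-plane or a convex relation whose closure is a quadrant.

*The quadrant case.* Let the closure be $\overline{NE}$. Every endomorphism $h$ preserves $NE$. Otherwise it would send an open box into a line parallel to an axis, contrary to Lemma 2(c). So $NE$ is definable.

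Suppose $q-p\in SE$ and $h(q)-h(p)\in\overline{NE}$. Then $h(q')-h(p)\in NE$ for all $q'\in q+NE$. The differences $q'-p$ meet $SE$, $E$ and $NE$, so Lemma 2(a) gives a contradiction. The same argument applies when $q-p\in NW$.

By taking converses, endomorphisms therefore send $SE$-pairs into $J=SE\cup NW$. So $SE$ or $J$ is definable. If $SE$ is, then $NE+SE$ is an open half-plane, and we are in the case treated below.

Suppose $J$ is definable. We adapt the betweenness construction for permutation graph sandwiches [9], and the usual passage from betweenness to Boolean constraints [20, 6]. Let $\mathrm{Bet}(a,b,c)$ say that $a,b,c$ are pairwise $J$-related and that there are $u,u'$ with
$$u-a,\ u-b,\ u'-b,\ u'-c\in NE,\qquad u-c,\ u'-a\in J.$$
The three points are ordered oppositely by their two coordinates. The point $u$ prevents $c$ from being the middle one, and $u'$ does the same for $a$. So $b_1$ lies strictly between $a_1$ and $c_1$. On the line $x_2=-x_1$, this condition is also sufficient.

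Take $t_0=(-1,1)$, $t_1=(1,-1)$ and the frame $(0,t_0)$, with the constraint $O'-O\in J$. Let $\operatorname{val}$ be $0$ if $Z-O$ and $O'-O$ have abscissae of the same sign, and $1$ otherwise. The network
$$\bigwedge_{j=1}^3\mathrm{Bet}(Z_j,O,Z'_j)\ \wedge\ \mathrm{Bet}(Z'_1,W,Z'_2)\ \wedge\ \mathrm{Bet}(W,O,Z'_3)$$
has no solution with all $Z_j$ on one side of $O$. Every other placement of the $Z_j$ at $t_0,t_1$ extends to a solution on the line $x_2=-x_1$. So it is an exact gadget for NAE, and $O'$ supplies the constant $0$.

Negation is $\mathrm{NAE}(x,x,y)$. The clause $x\vee y\vee z$ is $\exists w\,(\mathrm{NAE}(x,y,w)\wedge\mathrm{NAE}(\neg w,z,0))$. Every Boolean relation is a projection of a conjunction of three-literal clauses, so the coding is exact.

*The half-plane case.* Let $X=\{x_1>0\}$ be definable. Put $Y=\{x_2>0\}$ and $H=\{x_2=0\}$. We claim that either $Y$ is definable, or both $H$ and its complement are.

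Suppose first that the ray $E$ is definable. Then so is $H=E+(-E)$. If every nonempty definable relation met $H$, each $M(d)\cap X$ with $d\in X$ would contain $E$, and Lemma 2(b) would apply. So some nonempty definable $T$ avoids $H$. Then $T+H$ is $Y$, $-Y$ or the complement of $H$.

Suppose next that $E$ is not definable. Let $T_+,T_0,T_-\subseteq X$ be the least definable relations containing $NE$, $E$ and $SE$. After a reflection, $NE\subseteq T_0$, so $T_+\subseteq T_0$. If $T_+$ and $T_-$ shared a quadrant, all three would contain it. If they shared $E$, all three would contain $NE$. Lemma 2(a) excludes both. So they are disjoint, and $T_++(-T_-)=Y$. This proves the claim.

Now take $R\in\Delta$ that is not preconvex. It misses some quadrant both of whose boundary rays lie in $\overline R$. Otherwise $\overline R$ would be the product of its intersections with the axes, which is convex. After reflections, the missing quadrant is $NE$. Thus $R$ contains vectors $a,b$ with $a_1>0\ge a_2$ and $b_1\le0<b_2$.

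If $Y$ is definable, consider the formula
$$\exists u,u'\ \big(R(u,u')\wedge u_1>p_1\wedge u'_1<q_1\wedge u_2>r_2\wedge u'_2<s_2\big).$$
It defines $p_1<q_1\vee r_2<s_2$. If both disjuncts fail, then $u-u'\in NE$, which is impossible. If the first holds, we can put $u-u'$ in the cell of $b$. If the second holds, we can put it in the cell of $a$.

If $Y$ is not definable, then $R$ also misses $SE$, since otherwise $((R\cap X)\setminus H)+H=-Y$. So $E\subseteq R$. For the same reason, the nonempty relation $R\setminus H$ has points on both sides of $H$. Replace the last two conditions of the formula by $u_2=r_2$ and $u'_2=s_2$. It now defines $p_1<q_1\vee r_2=s_2$.

In either case, call the second disjunct an *atom*. For atoms $A_1,\dots,A_l$, the formula
$$\exists p^1,\dots,p^l\ \bigwedge_{i\in\mathbb Z/l}\big(p^i_1<p^{i+1}_1\vee A_i\big)$$
defines their disjunction. Take $t_0=(0,-1)$ and $t_1=(0,1)$, and code literals as follows.

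* For order atoms, the frame is the origin, with variable $O$. The positive and negative literals are "$Z$ is higher than $O$" and "$Z$ is lower than $O$".
* For equality atoms, the frame is $(t_0,t_1)$, with variables $O,O'$ constrained to different heights. The literals are "$Z$ is level with $O'$" and "$Z$ is level with $O$".

Let $\operatorname{val}$ be the truth value of the positive literal. The two literals exclude each other, so a conjunctive normal form for $B$ gives an exact gadget.

**Lemma 6.** *An oriented two-line language that is not preconvex and has no total collapse has an exact coding.*

### 3.6 Incompleteness of local consistency

Let $\Gamma$ have an approximate coding. We use the expansion method of Ben-Sasson and Wigderson [3], in the game form of [2].

There is a $\delta>0$ such that, for all large even $N$, some 5-regular graph on $N$ vertices has the following property: each set $W$ of at most $\delta N$ vertices spans at most $\frac54|W|$ edges [11, Theorem 4.16].

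Give each edge a Boolean variable describing its orientation. At each vertex, place a gadget with $\eta=1/20$ for the relation "indegree at most 2". Let all gadgets share the frame. The resulting network has $\Theta(N)$ variables.

The network is inconsistent. In a solution, an edge of value $x$ contributes $x$ to one endpoint and $1-x$ to the other, for a total of $5N/2$. But each vertex receives at most $2+5\eta<5/2$.

Put $r=\lfloor\delta N/24\rfloor$. A partial orientation $\alpha$ *fails* on $W$ if no extension gives all vertices of $W$ indegree at most 2. Call $\alpha$ *good* if it orients at most $r$ edges and fails on no set of at most $24r$ vertices.

Suppose $\alpha$ fails on a minimal set $W$, with $|W|\le24r$. A vertex $v\in W$ untouched by $\alpha$ has at least three neighbours in $W$. Otherwise we could satisfy $W\setminus\{v\}$ and orient outwards all edges from $v$ that leave $W$. Therefore
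$$3(|W|-2|\alpha|)\le\tfrac52|W|,\qquad\text{so}\qquad|W|\le12|\alpha|.$$
In particular, the empty orientation is good. Also, a good $\alpha$ with $|\alpha|<r$ has a good extension to any further edge. If both choices failed, each would fail on a set of at most $12r$ vertices, and $\alpha$ would fail on their union.

For each gadget and each tuple of its relation, fix one of the prescribed solutions. Attach each edge variable to an endpoint, and each internal variable to the vertex of its gadget. For a set of at most $r/5$ variables, a good orientation of the edges at their attached vertices determines a position for each of them. Frame variables keep their prescribed positions.

These positions satisfy every constraint among the chosen variables. Such a constraint belongs to the gadget of one vertex, and the orientation extends to satisfy that vertex. The resulting finite family has the restriction and extension properties of Section 2.2. Adding isolated variables gives networks of every large size.

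**Lemma 7.** *If $\Gamma$ has an approximate coding, there is $c>0$ such that, for all large $n$, some inconsistent network on $n$ variables survives $\lfloor cn\rfloor$-consistency. The witnessing family can be taken finite.*

### 3.7 Linear inequalities and P-hardness

Assume now that the slopes are algebraic. Linear programming over a fixed real number field takes polynomial time [1], and strict homogeneous inequalities can be written as $\lambda\ge1$. Guessing a cell for each constraint therefore puts $\mathrm{CSP}(\Gamma)$ in NP.

For preconvex $\Gamma$ we recall the generic-point method of [14, 18, 5]. Let $\Pi$ be the polyhedral set of solutions obtained by closing all relations. Linear programming finds its span. Hence, for each constraint $R(x,y)$, it finds the span $V$ of the values of $x-y$ on $\Pi$.

Replace $R$ by $R\cap V$, which is preconvex and leaves the solutions unchanged. Reject if a relation becomes empty, and otherwise repeat until nothing changes. Each change lowers the dimension of the span of a relation, so there are linearly many rounds.

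At the end, each $\overline R\setminus R$ lies in finitely many proper subspaces of its $V$. Their preimages are proper subspaces of the span of $\Pi$, and cannot cover $\Pi$. So the network is consistent.

For the lower bound, let $\Gamma$ be oriented, preconvex and without a collapse. Fix a small $\delta>0$. By Theorem 1 and compactness, each $d\ne0$ lies in a definable relation $T_d$ consisting of nonzero vectors at angle less than $\delta$ from $d$.

Fix a variable $O$, and let $\ell(Z)$ be the abscissa of $Z-O$. Define $\mathrm{Sum}(X,Y,S)$, with auxiliary variables $Y'$ and $W$, by
$$X-O,\ Y-O,\ S-O,\ W-Y'\in T_{(1,0)},$$
$$Y'-O,\ W-X\in T_{(0,1)},\qquad Y'-Y,\ W-S\in T_{(-1,1)}.$$
For all $x,y>0$ it has the solution
$$O=0,\quad X=(x,0),\quad Y=(y,0),\quad Y'=(0,y),\quad W=(x,y),\quad S=(x+y,0).$$
Conversely, normalise solutions to have $O=0$ and diameter one. As $\delta\to0$, every limit has the displayed form, with $x,y\ge0$ and $x+y>0$. So for a fixed small $\delta$, every solution satisfies
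$$\tfrac34\big(\ell(X)+\ell(Y)\big)\le\ell(S)\le2\big(\ell(X)+\ell(Y)\big).$$
Write $X\lhd Y$ for the constraint $Y-X\in T_{(1,0)}$. It implies $\ell(X)<\ell(Y)$.

We reduce from the P-complete monotone circuit value problem [16]. Number the $N$ gates, including the inputs, in topological order. Introduce $U_0,\dots,U_{4N}$ with $\mathrm{Sum}(U_i,U_i,U_{i+1})$. For each gate $j$ introduce $Z_j$ with $O\lhd Z_j$, and impose:

* $Z_j\lhd U_0$ if $j$ is a false input;
* $Z_j\lhd Z_a$ and $Z_j\lhd Z_b$ if $j=a\wedge b$;
* $Z_j\lhd S_j$ and $\mathrm{Sum}(Z_a,Z_b,S_j)$ if $j=a\vee b$;
* $U_{4N}\lhd Z_j$ if $j$ is the output.

By induction, a false gate $j$ satisfies $\ell(Z_j)\le4^j\ell(U_0)$ in any solution. On the other hand, $\ell(U_{4N})\ge(3/2)^{4N}\ell(U_0)>4^N\ell(U_0)$. So a solution forces the output to be true.

If the output is true, put $O=0$ and $U_i=(2^i,0)$. On the same axis, place the false gates in $(0,1)$ and the true gates beyond $2^{4N}$, with positions decreasing in $j$ within each group. This extends to a solution. The reduction uses logarithmic space.

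**Lemma 8.** *Let $\Gamma$ have algebraic slopes. Then $\mathrm{CSP}(\Gamma)$ is in NP, and it is in P if $\Gamma$ is preconvex. If $\Gamma$ is preconvex, oriented and without a collapse, then $\mathrm{CSP}(\Gamma)$ is P-complete.*

### 3.8 The trichotomy

Let $\Gamma$ be oriented, with algebraic slopes. Consider the following condition.

**(P)** There are collapses $L$ of $\Gamma$ and $L'$ of $\Gamma_L$ such that $(\Gamma_L)_{L'}$ is preconvex.

If (P) holds, Lemma 1 gives a preconvex two-line faithful relaxation. So path consistency is complete, by Section 2.2. Note that (P) holds whenever some $\Gamma_L$ is already preconvex, since $\operatorname{diag}(1,\varepsilon)$ in its axes leaves it unchanged.

Suppose (P) fails. If $\Gamma$ has no collapse, then Lemmas 5 and 8 make the problem P-complete or NP-complete, according as $\Gamma$ is preconvex or not. Lemma 7 applies in both cases.

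Suppose instead that $\Gamma$ has a collapse $L$, and put $\Delta=\Gamma_L$. Neither language is preconvex and neither has a total collapse, since (P) would follow.

We check that $\Delta$ is oriented. By Lemma 4(a), $\Gamma$ defines a relation $K$ with nonempty interior inside a half-plane $\{\lambda\ge0\}$. The same network over $\Delta$ defines a relation $K'$ with $K\subseteq K'\subseteq K_L$. As $L$ is not total, $\lambda L(\varepsilon)$ is not identically zero. Its first nonzero coefficient is a linear form that is nonnegative on $K'$, as required.

Lemma 6 now gives NP-hardness for $\Delta$, and hence for $\Gamma$. Lemma 7 applies to $\Delta$. Applying $L(\varepsilon)$ to its finite family of partial solutions, with $\varepsilon$ small, transfers the conclusion to $\Gamma$.

Thus path consistency is incomplete whenever (P) fails. So (P) is equivalent to the existence of a preconvex two-line faithful relaxation. Both (P) and preconvexity are first-order statements over the reals with algebraic parameters, and Tarski's procedure decides them. We have proved the main result.

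**Theorem 2.** *Let $\Gamma$ be a finite oriented language with algebraic slopes. Exactly one of the following holds, and it is decidable which.*

1. *$\Gamma$ has a preconvex two-line faithful relaxation. Then path consistency decides $\mathrm{CSP}(\Gamma)$.*
2. *$\Gamma$ has no such relaxation and is preconvex. Then $\mathrm{CSP}(\Gamma)$ is P-complete under logarithmic-space reductions.*
3. *$\Gamma$ has no such relaxation and is not preconvex. Then $\mathrm{CSP}(\Gamma)$ is NP-complete.*

*In cases 2 and 3 there is $c>0$ such that, for all large $n$, some inconsistent network on $n$ variables survives $\lfloor cn\rfloor$-consistency.*

### 3.9 Basic relations and cardinal directions

A language of basic relations is preconvex. It is oriented unless it contains only equality, in which case $L=0$ is a collapse. Lemmas 1, 5, 7 and 8 therefore settle Isli's question language by language.

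**Corollary 1.** *For a finite language of basic relations with algebraic slopes, path consistency is complete if and only if the language has a collapse. Otherwise consistency is P-complete, and $o(n)$-consistency does not decide it.*

Collapses are often easy to exclude. The collapse $L=0$ requires every relation to contain $0$. If $L_0d=\ell(d)v$, then every relation with nonempty interior contains some $d$ with $\ell(d)\neq0$, so its closure contains $v$ or $-v$.

Take the eight directional atoms of Frank's cone-shaped calculus to be sectors $[\alpha,\alpha+\pi/4)$ without the origin. No $v$ works for two perpendicular atoms, such as North and East. Nor does any $v$ work for all $2m$ sectors determined by $m\ge3$ lines.

Conversely, a set of Frank's directional atoms with no perpendicular pair consists, up to converse, of one atom or two adjacent atoms. Take orthogonal axes, the first along a boundary ray of the atom or along the ray the two atoms share. Then $\operatorname{diag}(1,\varepsilon)$ is a collapse.

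**Corollary 2.** *Let $\Gamma$ be a finite language with algebraic slopes. Suppose it contains two perpendicular atoms of the cone-shaped calculus, or all open sectors determined by three or more lines. Then $\mathrm{CSP}(\Gamma)$ is P-complete if $\Gamma$ is preconvex, and NP-complete otherwise. In neither case does $o(n)$-consistency decide it. A set of cone-shaped atoms is decided by path consistency if and only if it has no perpendicular pair.*

## 4 Summary

We have refined Isli's decidability result into an effective trichotomy for finite oriented SCSP languages with algebraic slopes. Path consistency is complete exactly for those that relax faithfully to Ligozat's preconvex projection-based class. The other preconvex languages are solved by linear programming without search, and are P-complete. All remaining oriented languages are NP-complete. Outside the first class, no sublinear level of local consistency is complete.

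Orientation is what supplies the monotonicity used in Theorem 1. Unoriented languages, such as those consisting only of symmetric relations, are not classified here.
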